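\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\medskip}

\title{Sharp Existence Thresholds for Variational Obstacle Avoidance on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how negative the artificial potential in a variational obstacle avoidance problem can be before minimizers cease to exist. On any complete Riemannian manifold, minimizers on $[0,T]$ exist if the potential exceeds $-\Lambda_-T^{-4}\rho^2$ by a superlinear function of the distance $\rho$ to a base point. Here $\Lambda_-\approx197.8$ is the first eigenvalue of a cantilever of length $1/2$. Both the constant and the superlinearity are optimal. Each noncompact manifold has its own critical constant, and we show that these constants fill exactly the interval from $\Lambda_-$ to the Euclidean value $\Lambda_+\approx500.6$. We also find the optimal exponent relating the height of the potential near an obstacle to the tolerance with which minimizers avoid it.
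\end{abstract}

\section{Introduction}

A common way to plan a motion between prescribed positions and velocities on a Riemannian manifold $Q$ is to minimize the total squared covariant acceleration. This leads to Riemannian cubics \cite{noakes}. Obstacles can be taken into account by adding to the cost an artificial potential $V$ that is larger near the obstacles than away from them \cite{BCC}. The first question about such a design is whether the cost still has a minimizer. The second is how close to the obstacles a minimizer can come.

For $V=0$, existence is due to Giamb\`o, Giannoni and Piccione \cite{GGP}; see \cite{Schrader,HRW,CGP} for related functionals and interpolation conditions. Goodman and Colombo \cite[Theorem 4.2]{GC} proved existence on complete manifolds for smooth $V\ge0$, and in \cite{GC2} they treated several agents with non-negative $C^1$ potentials. Both papers also give safety guarantees. Later work has addressed local optimality \cite{Glocal}, reduction by symmetry \cite{GCred}, and avoidance by geodesics of penalty metrics \cite{Gpen}. The existence theorems of \cite{GC,GC2} exclude some of the simplest potentials that repel from a point $p$, such as $-\log d(p,\cdot)$, $-d(p,\cdot)$ and $-\lambda d(p,\cdot)^2$. These are unbounded below, so a minimizing sequence might escape to infinity.

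For the first-order action of classical mechanics, potentials of quadratic growth were studied by Candela, Flores and S\'anchez \cite{CFS}. There, the threshold of the Euclidean harmonic oscillator is valid on every complete manifold. The analogous guess for our problem is that the threshold is the first eigenvalue of a clamped beam, as it is in $\R^n$. This guess is false. In Euclidean space an agent must accelerate in order to come back, whereas on a manifold a geodesic may bring it back at no cost. Two constants therefore appear. Let $\kappa=1.8751\ldots$ and $\mu=4.7300\ldots$ be the first positive roots of $\cos x\cosh x=-1$ and $\cos x\cosh x=1$, respectively, and set
\[
\Lambda_-=(2\kappa)^4\approx197.8,\qquad \Lambda_+=\mu^4\approx500.6 .
\]

Write $\rho$ for the distance to a base point and $T$ for the duration of the motion. We make four contributions. (1) We prove that minimizers exist, on every complete manifold and for all boundary data, whenever $V$ is lower semicontinuous and $(V+\Lambda_-T^{-4}\rho^2)/\rho\to+\infty$ at infinity (Theorem \ref{thm:main}). (2) We show that this is optimal. On every noncompact hyperbolic manifold of finite volume, existence fails for some boundary data as soon as $V+\Lambda_-T^{-4}\rho^2$ grows at most linearly (Theorem \ref{thm:sharp}). (3) We show that each noncompact $Q$ has an exact threshold $\Lambda(Q)$, independent of the boundary data. It equals $\Lambda_+$ for Cartan--Hadamard manifolds and for non-negative sectional curvature. In each dimension $n\ge2$ its possible values are precisely the numbers in $[\Lambda_-,\Lambda_+]$ (Theorems \ref{thm:threshold} and \ref{thm:range}). (4) We prove that a potential of height $V^*$ around an arbitrary obstacle limits the penetration depth to $O((V^*)^{-3/2})$, and that this exponent is optimal (Section \ref{sec:safety}). The bound in \cite{GC,GC2} is $O((V^*)^{-1})$.

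\section{Preliminaries on Riemannian Geometry}

Throughout, $Q$ is a smooth, complete, connected Riemannian manifold without boundary, with distance $d$. We fix $o\in Q$ and put $\rho=d(o,\cdot)$. Given $T>0$ and $(q_0,v_0),(q_T,v_T)\in TQ$, let
\[
\Omega=\{q\in H^2([0,T];Q):\ q(0)=q_0,\ \dot q(0)=v_0,\ q(T)=q_T,\ \dot q(T)=v_T\}.
\]
This set is non-empty. With $D_t$ the covariant derivative along a curve $q$, we write
\[
a(t)=\|D_t\dot q(t)\|,\qquad E(q)=\int_0^Ta^2\,dt,\qquad M(q)=\int_0^T\rho(q(t))^2\,dt .
\]
Since parallel transport is an isometry,
\begin{equation}\label{speed}
\big|\,\|\dot q(t)\|-\|\dot q(s)\|\,\big|\le\int_s^ta\qquad(s\le t).
\end{equation}
In particular, every $q\in\Omega$ satisfies
\begin{equation}\label{crude}
\max\|\dot q\|\le\|v_0\|+\sqrt{TE(q)},\qquad \max\rho(q)\le\rho(q_0)+T\|v_0\|+T^{3/2}\sqrt{E(q)} .
\end{equation}

A function on $Q$ is \textit{convex} if it is convex along every geodesic. We need the following standard form of the chain rule for functions that may not be smooth.

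\begin{lemma}\label{lem:chain}
Let $F$ be $L$-Lipschitz on an open set $U\subset Q$, and let $H\ge0$. Suppose that $s\mapsto F(\gamma(s))+\frac H2\|\dot\gamma\|^2s^2$ is convex for every geodesic $\gamma$ in $U$. Then every $H^2$ curve $q$ in $U$ satisfies $(F\circ q)''\ge-H\|\dot q\|^2-La$ in the sense of distributions.
\end{lemma}

\begin{proof}
Suppose that $q$ is smooth. Taylor's formula in normal coordinates gives $d(q(t\pm h),\exp_{q(t)}(\pm h\dot q(t)))\le\frac12h^2a(t)+O(h^3)$, uniformly in $t$. Hence
\[
F(q(t+h))+F(q(t-h))-2F(q(t))\ge-h^2\big(H\|\dot q(t)\|^2+La(t)\big)-O(h^3).
\]
Divide by $h^2$, integrate against a non-negative test function, and let $h\downarrow0$. The general case follows by approximating $q$ in $H^2$ by smooth curves.
\end{proof}

We also use the classical inequality for the clamped beam:
\begin{equation}\label{clamped}
\Lambda_+T^{-4}\int_0^Tu^2\le\int_0^T(u'')^2\qquad\text{for all }u\in H^2_0(0,T).
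\end{equation}
Equality holds for the first eigenfunction, which is positive on $(0,T)$.

\section{Variational Obstacle Avoidance Problem}

By a \textit{potential} we mean a lower semicontinuous function $V:Q\to\R\cup\{+\infty\}$. The value $+\infty$ allows for singular barriers and hard constraints. A potential is bounded below on compact sets, so
\[
J(q)=J_V(q)=\frac12\int_0^T\Big(\|D_t\dot q(t)\|^2+V(q(t))\Big)dt
\]
is well defined in $\R\cup\{+\infty\}$.

\medskip
\textbf{Problem:} Decide for which potentials $J$ attains its minimum on $\Omega$.
\medskip

If $J\equiv+\infty$ we regard every curve as a minimizer. We call $V$ \textit{coercive on $\Omega$} if $E$ is bounded on $\{q\in\Omega:J(q)\le c\}$ for every $c\in\R$. The direct method, as used in \cite{GGP,GC}, reduces existence to coercivity.

\begin{proposition}\label{prop:direct}
If $V$ is coercive on $\Omega$, then $J$ attains its minimum on $\Omega$.
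\end{proposition}

\begin{proof}
Assume $J\not\equiv+\infty$ and take a minimizing sequence $q_j$ with $E(q_j)$ bounded. By \eqref{crude} and completeness, the curves lie in a compact set and have bounded speed. A subsequence therefore converges uniformly to a curve $q$. Divide $[0,T]$ into finitely many closed intervals, each mapped by $q$ into a chart. On each of them, $\ddot q_j=D_t\dot q_j-\Gamma(q_j;\dot q_j,\dot q_j)$ is bounded in $L^2$ for large $j$. A further subsequence converges weakly in $H^2$ and strongly in $C^1$, so $q\in\Omega$. If $g$ is the matrix of the metric, then $g(q_j)^{1/2}D_t\dot q_j\rightharpoonup g(q)^{1/2}D_t\dot q$ in $L^2$. Thus $E(q)\le\liminf E(q_j)$. Fatou's lemma gives $\int V(q)\le\liminf\int V(q_j)$, so $q$ is a minimizer.
\end{proof}

\section{Existence of global minimizers}

\subsection{Two inequalities for curves}

We compare $M(q)$ with $E(q)$ by placing the graph of $\rho\circ q$ under a beam whose bending energy is $E(q)$. In general this beam has a hinge, at a position that we cannot control. Frequencies of beams with an internal hinge have been studied in engineering, with the aim of maximizing the lowest one \cite{WW}. We need the position that minimizes it. The next lemma shows that this is the midpoint.

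\begin{lemma}\label{lem:hinge}
Let $0<c<T$. Let $y$ be continuous on $[0,T]$ and of class $H^2$ on $[0,c]$ and on $[c,T]$, with $y=y'=0$ at $0$ and at $T$. Then
\begin{equation}\label{hinge}
\Lambda_-T^{-4}\int_0^Ty^2\le\int_0^c(y'')^2+\int_c^T(y'')^2 .
\end{equation}
Moreover, there is a non-decreasing $\sigma\in H^2(0,T)$ with $\sigma(0)=0$, $\sigma(T)=2$, $\sigma'(0)=\sigma'(T)=0$ and
\begin{equation}\label{profile}
\int_0^T(\sigma'')^2\le\Lambda_-T^{-4}\int_0^Ty_*^2,\qquad\text{where }y_*=1-|1-\sigma| .
\end{equation}
\end{lemma}

\begin{proof}
By scaling we may take $T=2\kappa$, so that $\Lambda_-T^{-4}=1$. Put
\[
N(x)=1+\cos x\cosh x,\qquad \Delta(x)=-N'(x)=\sin x\cosh x-\cos x\sinh x .
\]
Then $\Delta(0)=0$ and $\Delta'=2\sin x\sinh x$, so $N$ decreases on $[0,\pi]$. Since $N(1.8)>0>N(2)$, we have $1.8<\kappa<2$. Set $\alpha=\cosh\kappa>3$ and $\beta=\sinh\kappa$. The equation $N(\kappa)=0$ gives $\cos\kappa=-1/\alpha$ and $\sin\kappa=\beta/\alpha$.

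\textit{Step 1.} We claim that $\Delta>0$ on $(0,2\kappa]$ and that
\[
G(x):=N(\kappa-x)\Delta(\kappa+x)+N(\kappa+x)\Delta(\kappa-x)\ge0\qquad(|x|\le\kappa).
\]
The addition formulas give
\begin{align*}
N(k+x)N(k-x)={}&1+2\cos k\cosh k\cos x\cosh x-2\sin k\sinh k\sin x\sinh x\\
&+(\cos^2k-\sin^2x)(\cosh^2k+\sinh^2x).
\end{align*}
The derivative of the left side in $k$ at $k=\kappa$ is $-G(x)$. Hence
\begin{equation}\label{G}
\frac{G(x)}{2\beta}=\alpha\sin^2x+\Big(1-\frac1\alpha\Big)\sin x\sinh x-\frac{\sinh^2x}{\alpha^2}-\Big(1+\frac1\alpha\Big)(1-\cos x\cosh x).
\end{equation}
On $(0,\kappa]$ the functions
\[
\frac{\sin^2x}{x^2}\quad\text{and}\quad\frac{\sin x\sinh x}{x^2}=\prod_{j\ge1}\Big(1-\frac{x^4}{j^4\pi^4}\Big)
\]
decrease, while
\[
\frac{\sinh^2x}{x^2}\quad\text{and}\quad\frac{1-\cos x\cosh x}{x^2}=2\int_0^1(1-s)\sin(sx)\sinh(sx)\,ds
\]
increase. For the last function, note that $\sin x\sinh x$ increases on $[0,3\pi/4]$. It follows that $G(x)/x^2$ decreases on $(0,\kappa]$. Evaluating \eqref{G} at $\kappa$ gives
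\[
2\Delta(2\kappa)=G(\kappa)=4\beta\alpha^{-2}(\alpha+1)(\alpha^2-3\alpha+1)>0 .
\]
Since $G$ is even, $G\ge0$ on $[-\kappa,\kappa]$. Also, $\Delta$ increases on $[0,\pi]$ and decreases on $[\pi,2\kappa]$, so it is positive on $(0,2\kappa]$.

\textit{Step 2.} Let $0<\ell<2\kappa$. On $X=\{u\in H^2(0,\ell):u(0)=u'(0)=0\}$ consider the form $B(u,w)=\int_0^\ell(u''w''-uw)$. We claim that
\begin{equation}\label{stiff}
B(u,u)\ge\frac{N(\ell)}{\Delta(\ell)}\,u(\ell)^2\qquad(u\in X).
\end{equation}
Let $\omega^4$, with $\omega>0$, be the minimum of $\int(z'')^2/\int z^2$ over non-zero $z\in X$ with $z(\ell)=0$. A minimizer solves $z''''=\omega^4z$ with $z(\ell)=z''(\ell)=0$. It is a combination of $\cosh\omega t-\cos\omega t$ and $\sinh\omega t-\sin\omega t$, and the two conditions at $\ell$ force $\Delta(\omega\ell)=0$. By Step 1, $\omega>1$. Thus $B(z,z)\ge0$ whenever $z\in X$ and $z(\ell)=0$.

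Now consider the element of $X$ given by
\[
\phi(t)=(\sinh\ell+\sin\ell)(\cosh t-\cos t)-(\cosh\ell+\cos\ell)(\sinh t-\sin t).
\]
It satisfies $\phi''''=\phi$, $\phi(\ell)=2\Delta(\ell)$, $\phi''(\ell)=0$ and $\phi'''(\ell)=-2N(\ell)$. Integration by parts gives $B(\phi,w)=2N(\ell)w(\ell)$ for all $w\in X$. Write $u=\frac{u(\ell)}{2\Delta(\ell)}\phi+z$, so that $z(\ell)=0$. Then $B(u,u)=\frac{N(\ell)}{\Delta(\ell)}u(\ell)^2+B(z,z)$, which proves \eqref{stiff}.

\textit{Step 3.} Apply \eqref{stiff} to $y$ on $[0,c]$ and to $y(T-\cdot)$ on $[0,T-c]$. The right side of \eqref{hinge} minus the left side is at least
\[
\frac{G(c-\kappa)}{\Delta(c)\Delta(2\kappa-c)}\,y(c)^2\ge0 .
\]

To construct $\sigma$, take $\ell=\kappa$, so that $B(\phi,\phi)=0$. Define $\psi\in X$ by $\psi''=|\phi''|$. Then $\psi$ is non-decreasing and $\psi\ge|\phi|$, so $\int(\psi'')^2\le\int\psi^2$. Multiply $\psi$ by a constant so that $\psi(\kappa)=1$. Set $\sigma(t)=\psi(t)$ on $[0,\kappa]$ and $\sigma(t)=2-\psi(2\kappa-t)$ on $[\kappa,2\kappa]$. The values and first derivatives match at $\kappa$, and \eqref{profile} follows.
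\end{proof}

The second part of the next lemma shows that the hinge can be removed when $\rho$ is replaced by a convex function.

\begin{lemma}\label{lem:curves}
Let $q\in\Omega$ and $\nu=\max\{\|v_0\|,\|v_T\|\}$. Then
\begin{equation}\label{univ}
\sqrt{M(q)}\le T^2\sqrt{E(q)/\Lambda_-}+\sqrt T\big(\max\{\rho(q_0),\rho(q_T)\}+T\nu\big).
\end{equation}
If $b:Q\to[0,\infty)$ is convex and $1$-Lipschitz, then
\begin{equation}\label{conv}
\|b\circ q\|_{L^2}\le T^2\sqrt{E(q)/\Lambda_+}+\sqrt T\big(\max\{b(q_0),b(q_T)\}+T\nu\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $y_1(t)=\int_0^t(t-s)a(s)\,ds$, $y_2(t)=\int_t^T(s-t)a(s)\,ds$ and $y=\min\{y_1,y_2\}$. Estimating the lengths of $q|_{[0,t]}$ and $q|_{[t,T]}$ by \eqref{speed}, we obtain
\[
\rho(q(t))\le\max\{\rho(q_0),\rho(q_T)\}+T\nu+y(t).
\]
If $a=0$ almost everywhere, this proves \eqref{univ}. Otherwise $y_1(t)-y_2(t)=(t-c)\int_0^Ta$, where $c\in(0,T)$ is the barycenter of $a$. So $y=y_1$ on $[0,c]$ and $y=y_2$ on $[c,T]$, with $y''=a$ on both intervals. Now \eqref{univ} follows from \eqref{hinge} and the triangle inequality in $L^2$.

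For \eqref{conv}, put $x=b\circ q$, $A(t)=\int_0^ta$ and $z=x'+A$. By Lemma \ref{lem:chain}, $z$ has a non-decreasing representative. By \eqref{speed}, $|x'|\le\nu+\min\{A,A(T)-A\}$. Therefore
\begin{equation}\label{z}
2A-A(T)-\nu\le z\le2A+\nu\quad\text{almost everywhere}.
\end{equation}
For $\theta\in[0,A(T)]$ define
\[
m_\theta=\max\big\{2A-A(T),\,\min\{\theta,2A\}\big\},\qquad u_\theta(t)=\int_0^t(m_\theta-A).
\]
The function $m_\theta$ is absolutely continuous, and $m_\theta'\in\{0,2a\}$ almost everywhere. Hence $|u_\theta''|=a$. Since $m_\theta(0)=0$ and $m_\theta(T)=A(T)$, we have $u_\theta'(0)=u_\theta'(T)=0$. Moreover, $u_\theta'\le0$ for $\theta=0$ and $u_\theta'\ge0$ for $\theta=A(T)$. By continuity we can fix $\theta$ with $u_\theta(T)=0$, and then $u_\theta\in H_0^2(0,T)$.

Choose $t_*\in[0,T]$ with $z\le\theta$ on $(0,t_*)$ and $z\ge\theta$ on $(t_*,T)$. By \eqref{z}, $z\le m_\theta+\nu$ on the first interval and $z\ge m_\theta-\nu$ on the second. That is, $x'\le u_\theta'+\nu$ before $t_*$ and $x'\ge u_\theta'-\nu$ after $t_*$. Integrating forward from $0$ and backward from $T$ gives
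\[
0\le x(t)\le\max\{x(0),x(T)\}+T\nu+u_\theta(t)\qquad(0\le t\le T).
\]
Applying \eqref{clamped} to $u_\theta$ proves \eqref{conv}.
\end{proof}

\subsection{Existence up to critical growth}

We can now prove the main theorem. Its hypothesis does not depend on $o$, and is void when $Q$ is compact. Every non-negative potential satisfies it, as does every potential whose negative part grows subquadratically.

\begin{theorem}\label{thm:main}
Let $V$ be a potential such that
\begin{equation}\label{growth}
\frac{V(x)+\Lambda T^{-4}\rho(x)^2}{\rho(x)}\longrightarrow+\infty\qquad\text{as }\rho(x)\to\infty,
\end{equation}
with $\Lambda=\Lambda_-$. Then, for all boundary data, $V$ is coercive on $\Omega$ and $J$ attains its minimum on $\Omega$.

The same holds with $\Lambda=\Lambda_+$ if there is a convex $1$-Lipschitz function $b\ge0$ on $Q$ with $\rho-b$ bounded above. This includes Cartan--Hadamard manifolds, where one can take $b=\rho$.
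\end{theorem}

\begin{proof}
Put $\lambda=\Lambda T^{-4}$. In both cases Lemma \ref{lem:curves} gives $C_0\ge0$ such that $\sqrt M\le\sqrt{E/\lambda}+C_0$ on $\Omega$. Consequently
\begin{equation}\label{EM}
E\ge\lambda M-2\lambda C_0\sqrt M\quad\text{on }\Omega .
\end{equation}
By \eqref{growth}, for each $B\ge0$ there is $C_B$ such that $V\ge-\lambda\rho^2+B\rho-C_B$ on $Q$.

Suppose that $J(q_j)\le c$ and $E(q_j)\to\infty$, and write $M_j=M(q_j)$. Taking $B=0$ gives $E(q_j)\le\lambda M_j+O(1)$, so $M_j\to\infty$. By \eqref{crude}, there is $C_1>0$ with $\max\rho(q_j)\le C_1\sqrt{M_j}$ for large $j$. Hence
\[
\int_0^T\rho(q_j)\,dt\ge\frac{M_j}{\max\rho(q_j)}\ge\frac{\sqrt{M_j}}{C_1}.
\]
Now fix $B>2\lambda C_0C_1$. Using \eqref{EM}, we get
\[
2c\ge\Big(\frac B{C_1}-2\lambda C_0\Big)\sqrt{M_j}-TC_B\longrightarrow+\infty,
\]
a contradiction. So $V$ is coercive, and Proposition \ref{prop:direct} applies.
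\end{proof}

To show optimality we move along geodesics with the profile $\sigma$ of Lemma \ref{lem:hinge}. Let $\gamma:[0,2L]\to Q$ be a unit speed geodesic. The curve $q(t)=\gamma(L\sigma(t))$ starts and ends at rest. By \eqref{profile} and the triangle inequality,
\begin{equation}\label{test}
E(q)\le\Lambda_-T^{-4}L^2\int_0^Ty_*^2,\qquad \rho(q(t))\ge\rho(\gamma(L))-L+Ly_*(t).
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $Q$ be noncompact, and suppose that either
\begin{enumerate}
\item[(i)] $\Lambda=\Lambda_-$ and $Q$ is a hyperbolic manifold of finite volume and dimension $n\ge2$, or
\item[(ii)] $\Lambda=\Lambda_+$.
\end{enumerate}
If a potential satisfies $V\le-\Lambda T^{-4}\rho^2+B(1+\rho)$ for some $B\ge0$, then $\inf_\Omega J=-\infty$ for some boundary data with $q_0=q_T$ and $v_0=v_T=0$.
\end{theorem}

\begin{proof}
Put $\lambda=\Lambda T^{-4}$ and fix $m>B/(2\lambda)$. We will find boundary data, a non-zero continuous function $y\ge0$, numbers $L_j\to\infty$ and curves $q_j\in\Omega$ with
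\begin{equation}\label{escape}
E(q_j)\le\lambda L_j^2\int_0^Ty^2,\qquad\rho(q_j(t))\ge m+L_jy(t).
\end{equation}
This suffices. Indeed, $w(s)=-\lambda s^2+B(1+s)$ decreases on $[m,\infty)$, so
\[
2J(q_j)\le\lambda L_j^2\int_0^Ty^2+\int_0^Tw(m+L_jy)=Tw(m)-(2\lambda m-B)L_j\int_0^Ty\longrightarrow-\infty .
\]

In case (ii), take a unit speed ray $\gamma$ from $o$, let $y$ be the positive eigenfunction in \eqref{clamped}, and put $q_j=\gamma(m+jy)$.

In case (i), $Q$ has a cusp. It is the quotient of $\{(x,z)\in\R^{n-1}\times[1,\infty)\}$, with metric $(|dx|^2+dz^2)/z^2$, by a discrete cocompact group of isometries of $\R^{n-1}$. This group contains a translation by some $e\ne0$. The function $\log z$, extended by zero outside the cusp, is $1$-Lipschitz. Hence $\rho\ge\log z-C$ on the cusp, for some $C$. Choose $z_0>1$ with $\log(z_0/2)-C\ge m$, and let $q_0=q_T$ be the image of $(0,z_0)$.

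The geodesic from $(0,z_0)$ to $(je,z_0)$ is a circular arc in $\{z\ge z_0\}$. Its length $2L_j$ tends to infinity, and its midpoint has height $z_0\cosh L_j$. It projects to a geodesic loop $\gamma_j$ at $q_0$ with $\rho(\gamma_j(L_j))\ge L_j+m$. Thus \eqref{test} gives \eqref{escape} with $y=y_*$.
\end{proof}

\subsection{The threshold of a given manifold}

For noncompact $Q$ we define
\[
\Lambda(Q)=\lim_{K\to\infty}\ \inf\Big\{\frac{T^4E(q)}{M(q)}:\ q\in\Omega,\ M(q)\ge K\Big\}.
\]

\begin{theorem}\label{thm:threshold}
Let $Q$ be noncompact.
\begin{enumerate}
\item[(i)] $\Lambda(Q)$ is independent of $o$, $T$ and the boundary data, and $\Lambda_-\le\Lambda(Q)\le\Lambda_+$.
\item[(ii)] Fix $\Omega$ and $\lambda\ge0$. If $\lambda T^4<\Lambda(Q)$, then every potential with $\liminf_{\rho\to\infty}V/\rho^2\ge-\lambda$ is coercive, and $J$ attains its minimum. If $\lambda T^4\ge\Lambda(Q)$, then there is a smooth potential with $V/\rho^2\to-\lambda$ and $\inf_\Omega J=-\infty$.
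\item[(iii)] $\Lambda(Q)=\Lambda_-$ if $Q$ is hyperbolic of finite volume. $\Lambda(Q)=\Lambda_+$ if $Q$ is a Cartan--Hadamard manifold or has non-negative sectional curvature.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Changing $o$ changes $\sqrt M$ by a bounded amount, which does not affect the limit. Let $\Omega'$ be a second path space, with duration $T'$. Fix $0<\epsilon<T'/2$ and put $\theta=(T'-2\epsilon)/T$. For $q\in\Omega$, set $\tilde q(t)=q((t-\epsilon)/\theta)$ on $[\epsilon,T'-\epsilon]$. Its end positions and velocities do not depend on $q$, so two fixed arcs extend it to an element of $\Omega'$. Then
\[
E(\tilde q)=\theta^{-3}E(q)+O(1),\qquad M(\tilde q)=\theta M(q)+O(1).
\]
The constant of $\Omega'$ is therefore at most $(T'/(T'-2\epsilon))^4$ times that of $\Omega$. Let $\epsilon\to0$ and exchange the two spaces to obtain equality. The lower bound follows from \eqref{univ}. The upper bound follows from the curves \eqref{escape} in case (ii) of Theorem \ref{thm:sharp}.

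(ii) If $\lambda T^4<\Lambda(Q)$, choose $\lambda<\lambda_1<\lambda_2<\Lambda(Q)T^{-4}$. For some $C$ we have $E\ge\lambda_2M-C$ on $\Omega$ and $V\ge-\lambda_1\rho^2-C$ on $Q$. Hence $2J\ge(1-\lambda_1/\lambda_2)E-O(1)$, and $V$ is coercive.

If $\lambda T^4\ge\Lambda(Q)$, choose $q_j\in\Omega$ with $M(q_j)\ge j^2$ and $E(q_j)\le(\lambda+1/j)M(q_j)$. We may arrange that $r_j=\max\rho(q_j)$ increases strictly to infinity. Let $\delta$ be a continuous non-increasing function on $[0,\infty)$ with $\delta(r_j)=2/j$. Let $V$ be a smooth function within $1$ of $-(\lambda+\delta(\rho))\rho^2$. Then $V/\rho^2\to-\lambda$ and $2J(q_j)\le-M(q_j)/j+T\to-\infty$.

(iii) The hyperbolic case follows from (i) and the curves \eqref{escape} in the cusp. For the other cases it suffices to find a convex $1$-Lipschitz $b\ge0$ with $b/\rho\to1$ at infinity. Indeed, we then have $\rho\le(1+\epsilon)b+C_\epsilon$ for each $\epsilon>0$, and \eqref{conv} gives $\Lambda(Q)\ge\Lambda_+$. On a Cartan--Hadamard manifold take $b=\rho$.

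In non-negative curvature, the Busemann function $b_\gamma(x)=\lim_{t\to\infty}(t-d(x,\gamma(t)))$ of any ray $\gamma$ is convex \cite{CG}. Let $b=\max\{0,\sup_\gamma b_\gamma\}$, where $\gamma$ ranges over the rays from $o$. Then $b$ is convex and $1$-Lipschitz, and $b\le\rho$. Suppose that $\rho_j=\rho(x_j)\to\infty$. Along a subsequence, minimizing geodesics from $o$ to $x_j$ converge to a ray $\gamma$, with which they make angles $\theta_j\to0$. Toponogov's hinge theorem gives
\[
d(x_j,\gamma(t))^2\le\rho_j^2+t^2-2t\rho_j\cos\theta_j .
\]
So $b(x_j)\ge\rho_j\cos\theta_j$, and hence $b/\rho\to1$.
\end{proof}

In particular, a cusped hyperbolic manifold and its universal cover lie at opposite ends of the interval, although they are locally isometric. We now show that every intermediate value occurs. The examples are capped half-cylinders with widely spaced necks. A thin neck reflects geodesics that are almost radial, and we tune the necks one at a time.

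\begin{theorem}\label{thm:range}
For every $n\ge2$ and every $\Lambda\in[\Lambda_-,\Lambda_+]$, there is a complete rotationally symmetric metric on $Q=\R^n$ with $\Lambda(Q)=\Lambda$.
\end{theorem}

\begin{proof}
Fix a smooth function $f_0$, positive on $(0,\infty)$, with $f_0(x)=x$ on $[0,\frac12]$ and $f_0=1$ on $[1,\infty)$. Fix a smooth $\chi\ge0$ with compact support in $(0,3)$, such that $\chi\le1$ on $[0,1]$ and $\chi(x)=x$ on $[1,2]$. Put $R_j=(j+2)!$ for $j\ge0$. For parameters $s_1,s_2,\ldots\ge0$ consider the metric
\[
d\rho^2+f(\rho)^2g_{S^{n-1}},\qquad f(x)=f_0(x)\exp\Big(-\sum_{j\ge1}s_j\chi(x-R_j)\Big).
\]
It is smooth and complete, and the radial coordinate $\rho$ is the distance to the origin $o$. Take $T=1$, $q_0=q_T=o$ and $v_0=v_T=0$. Neither $\Omega$ nor $M$ depends on the parameters. Set
\[
\Omega_j=\{q\in\Omega:R_j\le\max\rho(q)<R_{j+1}\},\qquad\ell_j=\inf_{\Omega_j}E/M .
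\]
The number $\ell_j$ depends only on $s_1,\dots,s_j$. By \eqref{crude},
\begin{equation}\label{shell}
E\ge R_j^2\quad\text{and}\quad M\le R_{j+1}^2\qquad\text{on }\Omega_j .
\end{equation}
Thus, along a sequence of curves with $E/M$ bounded, $M\to\infty$ if and only if $\max\rho\to\infty$. It follows that $\Lambda(Q)=\liminf_j\ell_j$.

Suppose that $s_1,\dots,s_{j-1}$ have been chosen, and write $\ell(s)$ for the value of $\ell_j$ when $s_j=s$. In studying $\ell(s)$ we may set all later parameters equal to zero.

\textit{Step 1: the value at $s=0$.} For $s=0$ the metric is a product on a neighborhood of $\{\rho\ge R_{j-1}+3\}$, and $\rho$ is affine along geodesics there. So $b=\max\{0,\rho-R_{j-1}-3\}$ is convex. By \eqref{conv}, $\sqrt M\le\sqrt{E/\Lambda_+}+R_{j-1}+3$. Together with \eqref{shell}, this gives
\[
\ell(0)\ge\Big(\Lambda_+^{-1/2}+\frac{R_{j-1}+3}{R_j}\Big)^{-2}=:\Lambda_+-\epsilon_j,\qquad\text{where }0<\epsilon_j\to0 .
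\]

\textit{Step 2: continuity.} Write $E_s$ for the energy at parameter $s$. As an infimum of continuous functions, $\ell$ is upper semicontinuous. Let $s^i\to s$, and choose $q^i\in\Omega_j$ with $E_{s^i}(q^i)/M(q^i)\le\ell(s^i)+1/i$. These ratios are bounded. By \eqref{shell}, $E_{s^i}(q^i)$ is bounded and $M(q^i)$ is bounded away from zero. By \eqref{crude}, the speeds are bounded. The metrics and their Christoffel symbols converge uniformly on $\{\rho\le R_{j+1}\}$, so $E_s(q^i)-E_{s^i}(q^i)\to0$. Hence $\ell(s)\le\liminf\ell(s^i)$, and $\ell$ is continuous.

\textit{Step 3: large $s$.} Put $R=R_j+2$ and $c=e^{-2s}$. For large $s$ we have $f(c)=f(R)=c$ and $f>c$ on $(c,R)$. A plane through $o$ is totally geodesic. In such a plane, let $\gamma$ be a unit speed geodesic starting at radius $c$, orthogonally to the radial direction. Clairaut's relation reads $\dot\rho^2=1-c^2/f(\rho)^2$. So the radius increases until it reaches $R$, at length
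\[
L_s=\int_c^R\frac{dx}{\sqrt{1-c^2/f(x)^2}} .
\]
By reflection symmetry, $\gamma$ returns to radius $c$ at length $2L_s$.

We claim that $L_s\to R$ as $s\to\infty$. The integral over $[c,\frac12]$ equals $(\frac14-c^2)^{1/2}$. On $[\frac12,R-1]$ we have $c/f\to0$ uniformly, since $f\ge e^{-s}$ on $[R_j,R_j+1]$. On $[R-1,R)$ the integrand is $(1-e^{-2s(R-x)})^{-1/2}$, which is integrable and decreases to $1$ as $s\to\infty$. This proves the claim.

Take the curve $\gamma(L_s\sigma)$ and reparametrize it affinely over $[\sqrt c,1-\sqrt c]$. Join each of its ends to $o$ by a Euclidean cubic of duration $\sqrt c$ that starts and ends at rest. Each cubic has energy $12c^2/c^{3/2}\to0$. The resulting curves lie in $\Omega_j$. By \eqref{test}, as $s\to\infty$ they satisfy
\[
\limsup E\le\Lambda_-R^2\int_0^1y_*^2,\qquad\liminf M\ge R^2\int_0^1y_*^2 .
\]
Hence $\limsup_{s\to\infty}\ell(s)\le\Lambda_-$.

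By the three steps, the range of $\ell$ is an interval that meets $[\Lambda-\epsilon_j,\Lambda+\epsilon_j]$. Choose $s_j$ with $|\ell(s_j)-\Lambda|\le\epsilon_j$ and continue inductively. Then $\ell_j\to\Lambda$, so $\Lambda(Q)=\Lambda$.
\end{proof}

\section{The Obstacle Avoidance Task}\label{sec:safety}

Let $P\subset Q$ be an obstacle and let $0<r<r^*$. As in \cite{GC}, we call $\{d(\cdot,P)<r^*\}$ the \textit{risk region}, and we say that $q$ avoids $P$ with tolerance $r$ if $d(q(t),P)\ge r$ for all $t$. Given a bound on the cost of a reference trajectory, \cite[Proposition 2]{GC} guarantees this for minimizers when the potential has height at least a constant times $(r^*-r)^{-1}$ on the risk region. The underlying idea, from \cite{GC2}, is to bound from below the time spent in that region. We keep this idea, and add the observation that the distance to the obstacle grows slowly near the moment of closest approach.

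\begin{proposition}\label{prop:safety}
Fix $\Omega$, a potential $V_0$ that is coercive on $\Omega$, and numbers $c\in\R$ and $r^*>0$. There is a constant $C$ with the following property. Let $P\subset Q$ be any non-empty set with $d(q_0,P),d(q_T,P)\ge r^*$, and let $V^*>0$. Let $V$ be a potential with $V\ge V_0$ on $Q$ and $V\ge V_0+V^*$ on the risk region. If some curve in $\Omega$ has $J_V\le c$, then $J_V$ has a minimizer, and every minimizer $q$ satisfies
\[
\min_td(q(t),P)\ge r^*-C\,(V^*)^{-3/2}.
\]
In particular, $V^*\ge C^{2/3}(r^*-r)^{-2/3}$ guarantees avoidance with tolerance $r$.
\end{proposition}

\begin{proof}
Since $V\ge V_0$, the potential $V$ is coercive and minimizers exist. The number $c_0=\min J_{V_0}$ is finite, and any minimizer $q$ of $J_V$ has $J_{V_0}(q)\le c$. Hence $E(q)\le K$. By \eqref{crude}, also $\|\dot q\|\le v$ and $\rho(q)+r^*<S$. Here $K$, $v$ and $S$ depend only on the fixed data.

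Let $m=d(q(t_0),P)$ be the minimum distance, and assume $m<r^*$. Let $h>0$ be the distance from $t_0$ to the closed set $\{t:d(q(t),P)\ge r^*\}$, which contains $0$ and $T$. The curve is in the risk region throughout $(t_0-h,t_0+h)\subset[0,T]$. Therefore $c\ge c_0+V^*h$.

Choose $p\in\overline P$ with $d(q(t_0),p)=m$. Both $p$ and the curve lie in the ball $U=B_S(o)$, where $d(p,\cdot)^2$ is $4S$-Lipschitz. By Hessian comparison in the barrier sense \cite{Petersen}, $F=-d(p,\cdot)^2$ satisfies the hypothesis of Lemma \ref{lem:chain} on $U$. The constant $H$ depends only on $S$ and on a lower bound for the sectional curvature on $B_{3S}(o)$. Thus $z(t)=d(p,q(t))^2$ satisfies $z''\le Hv^2+4Sa$, and
\[
z(t_0+h)+z(t_0-h)-2z(t_0)\le\int_{t_0-h}^{t_0+h}(h-|t-t_0|)(Hv^2+4Sa)\,dt\le Hv^2h^2+4S\sqrt K\,h^{3/2}.
\]
We have $z\ge m^2=z(t_0)$ everywhere, and one of $z(t_0\pm h)$ is at least $(r^*)^2$. So the left side is at least $(r^*)^2-m^2\ge r^*(r^*-m)$. The result follows from $h\le T$ and $h\le(c-c_0)/V^*$.
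\end{proof}

One may take $V_0=0$, which is the setting of \cite{GC}, or any potential shown to be coercive in Theorems \ref{thm:main} and \ref{thm:threshold}. The exponent is optimal even for a point in the plane and smooth non-negative potentials.

\begin{proposition}\label{prop:safesharp}
Let $Q=\R^2$, $P=\{0\}$ and $r^*=1$. There are boundary data and constants $c,\delta>0$ with the following property. For every $V^*\ge1$ there is a smooth $V\ge0$, with $V\ge V^*$ on $B_1(0)$ and $V=0$ outside $B_2(0)$, such that $\min J\le c$ and every minimizer satisfies $\min_t|q(t)|\le1-\delta(V^*)^{-3/2}$.
\end{proposition}

\begin{proof}
Translate time to $[-3,3]$ and take the boundary data of the line $\bar q(t)=(t,1)$. Fix a smooth $\chi:\R\to[0,1]$, supported in $(-1,1)$, with $\chi(0)=1$. For a small $\eta\in(0,\frac12)$ put $c=\frac12\eta^2(2+\int(\chi'')^2)$. Since $E(q)=\int|(q-\bar q)''|^2$, we can fix $\eta$ so small that $E(q)\le2c$ implies $\max|q-\bar q|\le\frac12$.

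Set $h=\eta^2/V^*$ and $w(t)=1-\eta h^{3/2}\chi(t/h)$. Let $W:\R^2\to[0,1]$ be smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|^2\ge1+h^2$. Let $\zeta\ge0$ be smooth and positive exactly on $B_2(0)$. For $k>0$ define
\[
V=V^*W+kZ,\qquad Z(x)=\zeta(x)\,(x_2-w(x_1))^2 .
\]
The curve $(t,w(t))$ has energy $\eta^2\int(\chi'')^2$. Along it $Z=0$, and $W=0$ for $|t|\ge h$. Hence $\min J\le c$ for every $k$.

As $k\to\infty$, any sequence of minimizers has a subsequence converging uniformly to a curve $q$ with $Z\circ q\equiv0$ and $\max|q-\bar q|\le\frac12$. At some time the first coordinate of $q$ vanishes. The second coordinate then lies in $[\frac12,\frac32]$, so $\zeta>0$ at that point, and the point must be $(0,1-\eta h^{3/2})$. Thus, for large $k$, every minimizer has $\min|q|\le1-\frac12\eta h^{3/2}$. This is the claim with $\delta=\eta^4/2$.
\end{proof}

\section{Conclusions and Future Work}

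The non-negativity assumption in the existence theorem of \cite{GC} can be replaced by the growth condition \eqref{growth}, whose leading constant and remainder are both optimal among complete manifolds. The critical constant depends on the geometry at infinity and ranges over exactly $[\Lambda_-,\Lambda_+]$. Safety guarantees extend to the larger class of potentials, with the optimal exponent $3/2$.

We have not characterized the manifolds for which $\Lambda(Q)$ takes either extreme value. It would also be of interest to find the corresponding thresholds for higher-order Riemannian polynomials.

\begin{thebibliography}{20}

\bibitem{BCC} A. Bloch, M. Camarinha, L. Colombo. Variational obstacle avoidance problem on Riemannian manifolds. Proceedings of the IEEE Conference on Decision and Control, 2017. arXiv:1703.04703.

\bibitem{CFS} A. M. Candela, J. L. Flores, M. S\'anchez. A quadratic Bolza-type problem in a Riemannian manifold. J. Differential Equations 193, 196--211, 2003.

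\bibitem{CG} J. Cheeger, D. Gromoll. On the structure of complete manifolds of nonnegative curvature. Ann. of Math. 96, 413--443, 1972.

\bibitem{CGP} D. Corona, R. Giamb\`o, P. Piccione. A note on the regularity and the existence of Riemannian splines. arXiv:2407.18408, 2024.

\bibitem{GGP} R. Giamb\`o, F. Giannoni, P. Piccione. An analytical theory for Riemannian cubic polynomials. IMA J. Math. Control Inform. 19, 445--460, 2002.

\bibitem{Glocal} J. R. Goodman. Local minimizers for variational obstacle avoidance on Riemannian manifolds. arXiv:2201.04395, 2022.

\bibitem{Gpen} J. R. Goodman. Geodesic confinement and variational limits of Riemannian penalty metrics. arXiv:2612.11372, 2026.

\bibitem{GC} J. R. Goodman, L. J. Colombo. Variational obstacle avoidance with applications to interpolation problems in hybrid systems. arXiv:2108.13238, 2021.

\bibitem{GC2} J. R. Goodman, L. J. Colombo. Variational collision avoidance on Riemannian manifolds. arXiv:2104.04285, 2021.

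\bibitem{GCred} J. R. Goodman, L. J. Colombo. Reduction by symmetry in obstacle avoidance problems on Riemannian manifolds. arXiv:2207.13574, 2022.

\bibitem{HRW} B. Heeren, M. Rumpf, B. Wirth. Variational time discretization of Riemannian splines. arXiv:1711.06069, 2017.

\bibitem{noakes} L. Noakes, G. Heinzinger, B. Paden. Cubic splines on curved spaces. IMA J. Math. Control Inform. 6, 465--473, 1989.

\bibitem{Petersen} P. Petersen. Riemannian Geometry, third edition. Springer, 2016.

\bibitem{Schrader} P. Schrader. Existence of variationally defined curves in complete Riemannian manifolds. arXiv:1312.5414, 2013.

\bibitem{WW} C. Y. Wang, C. M. Wang. Vibration of a beam with an internal hinge. Int. J. Struct. Stab. Dyn. 1, 163--167, 2001.

\end{thebibliography}
\end{document}
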